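\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{example}{section}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Pb{\mathbb P}
\def\E{\mathbb E}
\def\FF{\mathcal F}
\def\GG{\mathcal G}
\def\CC{\mathcal C}
\def\one{\mathbf 1}

\begin{document}
\title{The Critical Exponent for Cucker-Smale Flocking on Rooted Networks with Interactions Bounded Below in Conditional Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flock of $k$ birds moves with time step $h<1/k$, each bird averaging its velocity with those of others by means of random weights in $[0,1]$. Along the arcs of a rooted network we assume only that the expected weight, given the past, is at least a constant times $(1+\text{distance})^{-\alpha}$. For every such network we determine the exponents for which this hypothesis forces almost sure flocking. They are the $\alpha\leq\alpha_c$, where $\alpha_c$ is an algebraic number given by a finite combinatorial formula. When all birds see each other, $\alpha_c=1/\lfloor k/2\rfloor$. For a chain of three birds with arbitrary additional interactions, $\alpha_c=(\sqrt5-1)/2$. When no additional interactions are allowed, we list the networks that keep the Cucker-Smale value $\alpha_c=1$, and show that $\alpha_c\leq1/2$ for all the others.
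\end{abstract}

\section{Introduction}

Let $x_i[t]$ and $v_i[t]$ in $\R^3$ be the position and the velocity of the $i$-th of $k\geq2$ birds after $t$ time steps of length $h$. In the model of Cucker and Smale \cite{CS} they evolve according to
\begin{equation}\label{eq:model}
\begin{cases}
x_i[t+1]=x_i[t]+hv_i[t],\\
v_i[t+1]=v_i[t]+h\sum_{j\neq i}a_{ij}[t+1]\,(v_j[t]-v_i[t]).
\end{cases}
\end{equation}
When all pairs interact, with coefficients that decay as the power $-\alpha$ of the distance, the birds flock from every initial state if $\alpha<1$, and may disperse if $\alpha>1$. The same threshold appears when each bird looks only at its superiors in a hierarchy; see Shen \cite{Shen} and Cucker and Dong \cite{CD}.

Dalmao and Mordecki \cite{DM} found that in a hierarchy no formula for the coefficients is needed. They may be random and depend on the whole history $\FF_t=\sigma(x[s],v[s]\colon s\leq t)$, provided that
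\begin{equation}\label{eq:key}
\E(a_{ij}[t+1]\mid\FF_t)\geq\frac{p}{(1+\|x_i[t]-x_j[t]\|)^\alpha}
\end{equation}
whenever $j$ is a leader of $i$. They proved almost sure flocking for $\alpha<1$, and for $\alpha=1$ under a restriction on the initial velocities. Their motivating question was how far the interactions can be weakened without losing flocking.

Outside hierarchies, a number of sufficient conditions are known. For the deterministic model in continuous time, Dong and Qiu \cite{DQ} obtain flocking when $\alpha$ is less than the inverse of the depth of the graph, and Cotil \cite{Cotil} replaces the depth by a coalescence diameter. A condition involving the depth also appears in the recent work \cite{CCP}, which allows delays and intermittent links. Independent failures are studied in \cite{DM2} for hierarchies, and in \cite{CDMS} for the complete graph with symmetric links. Randomly switching graphs are treated in \cite{DHJK}, for a range of exponents below $1/(k-1)$. For consensus under conditional lower bounds that do not decay, see \cite{LLC}.

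Here we determine the exact scope of condition \eqref{eq:key} on every rooted network, the critical case included. The answer differs from what the deterministic theory suggests. On the complete graph, \eqref{eq:key} forces flocking only for $\alpha\leq1/\lfloor k/2\rfloor$. In a hierarchy, allowing the birds to interact more can destroy flocking.

The mechanism is the following. Suppose that the flock is divided into two parties with different velocities. A bird that is pulled toward the other party can be brought back by its own, so the division lasts until several rare interactions occur almost at once. While it lasts, the distances between the parties grow. This makes some other division more durable, and the flock can pass to that one. The critical exponent is the point at which this process can sustain itself.

Several ingredients have precedents. We represent the averaging by a voter model \cite{HL}, updated as in broadcast gossip \cite{AYSS}; a representation by a backward jump process is used in \cite{Cotil}. Our measure of the durability of a division is related to the depth of a well in Freidlin-Wentzell theory \cite{FW} and to resilience in games with disturbances \cite{NWZ}. The formula for $\alpha_c$ is of Collatz-Wielandt type \cite{LN}.

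Section 2 contains the definitions, Section 3 the main result, and Section 4 examples. The proofs are in Section 5, and Section 6 concludes.

\section{Preliminaries}

\subsection{Networks and admissible flocks}

Let $V=\{1,\dots,k\}$. An arc $(i,j)$, with tail $i$ and head $j\neq i$, means that $i$ looks at $j$. Throughout the paper $\alpha>0$ and
\begin{equation}\label{eq:h}
0<h<1/k.
\end{equation}

\begin{definition}
A \emph{network} is a pair $G\subset H$ of sets of arcs such that some bird $r$, a \emph{root}, can be reached from every bird by a path in $G$.

A solution of \eqref{eq:model} with deterministic initial state and random coefficients is an \emph{$\alpha$-admissible flock} if $0\leq a_{ij}\leq1$, if $a_{ij}=0$ for $(i,j)\notin H$, and if \eqref{eq:key} holds for some $p\in(0,1]$ and all $(i,j)\in G$.

There is \emph{flocking} if, for all $i,j$, $v_i[t]-v_j[t]\to0$ and $x_i[t]-x_j[t]$ converges.
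\end{definition}

Thus $G$ consists of the guaranteed interactions and $H$ of the permitted ones. The networks of \cite{DM} are those where $G=H$ has no cycles. A root is necessary, since otherwise two groups of birds can ignore everybody else. Each new velocity is a convex combination of the old ones, so $\max_{i,j}\|v_i[t]-v_j[t]\|$ does not increase.

\subsection{Splits and their resilience}

A \emph{split} is a subset $S\subset V$. Its \emph{sides} are $S$ and $V\setminus S$, and it is \emph{proper} if both are nonempty. It \emph{cuts} an arc, or a pair of birds, if the two birds are on different sides.

For $e=(i,j)\in H$, let $Se$ be the split obtained by putting $i$ on the side of $j$. A \emph{word} $w$ is a finite sequence of arcs of $H$. Applying them from left to right gives a sequence of splits, which we call a \emph{route} from $S$ to $Sw$. We have
$$
Sw=f_w^{-1}(S),\qquad f_{ww'}=f_w\circ f_{w'},
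$$
where $f_{(i,j)}\colon V\to V$ sends $i$ to $j$ and fixes the other birds. No route leaves $\emptyset$ or $V$. A set of splits is \emph{connected} if there is a route inside it from each member to each other member.

We assign \emph{costs} $\gamma\in[0,\infty)^G$ to the guaranteed arcs. One should think of $\gamma_e$ as the logarithm of the length of $e$.

\begin{definition}
A \emph{well of depth $b$} around a proper split $S$ is a function $\eta$ from the splits to $[0,b]$ such that
\begin{enumerate}
\item[\rm(W1)] $\eta(S)=0$;
\item[\rm(W2)] $\eta(Te)\leq\eta(T)+\gamma_e$ for all splits $T$ and all $e\in G$;
\item[\rm(W3)] the set $\{\eta\leq c\}$ is connected for each $c\in[0,b)$.
\end{enumerate}
The \emph{resilience} $B(S)=B_\gamma(S)$ is the supremum of the depths of such wells.
\end{definition}

Informally, after disturbances along $G$ of total cost less than $B(S)$, the split $S$ can still be restored by moves along $H$.

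\begin{definition}
For $e\in G$ put $\Phi_e(\gamma)=\max\{B_\gamma(S)\colon S\text{ cuts }e\}$. A vector $\gamma\neq0$ is \emph{$\alpha$-supercritical} if $\gamma_e<\alpha\Phi_e(\gamma)$ for every $e$ with $\gamma_e>0$. The \emph{critical exponent} of the network is
\begin{equation}\label{eq:ac}
\alpha_c=\inf_{\gamma\neq0}\ \max_{e\colon\gamma_e>0}\ \frac{\gamma_e}{\Phi_e(\gamma)},
\end{equation}
where division by zero gives $\infty$.
\end{definition}

An $\alpha$-supercritical vector exists if and only if $\alpha>\alpha_c$.

\subsection{Blocks}

Let $Z\subset V$ be a set, possibly empty, that no arc of $G$ leaves. Let $K\subset V\setminus Z$ be a nonempty set that induces a strongly connected subgraph of $H$, and such that all arcs of $H$ with tail in $K$ have their head in $K\cup Z$. Keep only the birds of $K\cup Z$ and the arcs with tail in $K$. If $Z\neq\emptyset$, merge $Z$ into a single bird $0$, which looks at nobody. If the result has at least two birds we call it a \emph{block}. A block is again a network, possibly with parallel arcs, and the definitions above apply to it unchanged.

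When $G=H$, the blocks are just the strongly connected components, each with one extra bird $0$ standing for all the outside birds that it looks at, if there are any. A root that looks at nobody gives no block.

\subsection{Basic results}

Let $\kappa(S)\in[0,\infty]$ be the least total cost of a subset of $G$ that contains a path from each bird of $S$ to $V\setminus S$.

\begin{lemma}\label{lem:basic}
Let $S$ be a proper split.
\begin{enumerate}
\item[\rm(a)] $B(S)=B(V\setminus S)$ is nondecreasing in $\gamma$, is the depth of some well, and satisfies $\min_e\gamma_e\leq B(S)\leq(k-1)\max_e\gamma_e$.
\item[\rm(b)] If $\eta$ is a well of depth $b$ around $S$ and $\eta(T)<b$, then $T$ is proper and $B(T)\geq b-\eta(T)$.
\item[\rm(c)] Let $\eta$, with values in $[0,b]$, satisfy {\rm(W1)} and {\rm(W2)}. If from each $T$ with $\eta(T)<b$ there is a route to $S$ on which $\eta\leq\eta(T)$, then $B(S)\geq b$.
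\item[\rm(d)] $B(S)\leq\min\{\kappa(S),\kappa(V\setminus S)\}$, with equality if both sides of $S$ induce strongly connected subgraphs of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (W3), a well of depth $b$ has $\eta(\emptyset)=\eta(V)=b$. A set of arcs as in the definition of $\kappa(S)$ contains a forest rooted in $V\setminus S$, and applying its arcs from the roots outward takes $S$ to $\emptyset$. With the symmetry between the sides, this gives the inequality in (d). It also gives the upper bound in (a), since one side does not contain $r$. For the lower bound take $\eta=\min_e\gamma_e$ outside $S$. A limit of wells is a well, and a well remains one when costs increase. This proves (a).

For (b) use the well $(\eta-\eta(T))^+$. For (c), assign to $T$ the least value of $\max\eta$ along a route from $S$ to $T$, or $b$ if there is no such route. This is a well of depth $b$.

For the equality in (d), let $b$ be its right side. Let $\eta(T)$ be the least cost of a subset of $G$ containing a path from each bird of $S\triangle T$ to the other side of $S$, truncated at $b$. If $e=(i,j)$ adds $i$ to $S\triangle T$, then either $S$ cuts $e$ or $j\in S\triangle T$. Hence (W2) holds. If $\eta(T)<b$, then $S\triangle T$ contains neither side of $S$. Its birds can then be corrected one at a time by arcs of $H$ inside the sides. This does not increase $\eta$, so (c) applies.
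\end{proof}

\section{Main Result}

\begin{theorem}\label{thm}
Consider a network $(G,H)$ and a time step satisfying \eqref{eq:h}, and let $\alpha_c$ be given by \eqref{eq:ac}.
\begin{enumerate}
\item[\rm1)] If $\alpha\leq\alpha_c$, every $\alpha$-admissible flock has flocking almost surely, whatever its initial state.
\item[\rm2)] If $\alpha>\alpha_c$, then for each $\varepsilon>0$ there is an $\alpha$-admissible flock, with $p=1$ and coefficients in $\{0,1\}$, such that
$$
\Pb\Big(\max_{i,j}\|v_i[t]-v_j[t]\|\geq\tfrac12\text{ for all }t\Big)\geq1-\varepsilon.
$$
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:1}
The exponent $\alpha_c$ is an algebraic number, computable from $(G,H)$. If the strongly connected components of $H$ have at most $s$ birds, then $1/s\leq\alpha_c\leq1$.
\end{corollary}

Call a block a \emph{line} if its birds can be ordered, with $0$ last when present, so that arcs join only consecutive birds. The next result identifies the leadership structures that keep the Cucker-Smale threshold.

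\begin{corollary}\label{cor:2}
Let $G=H$. If every block is a line or has at most three birds (counting $0$), then $\alpha_c=1$. Otherwise $\alpha_c\leq1/2$.
\end{corollary}

\section{Examples}

\begin{example}[Hierarchies of birds and of couples]
Let $G=H$ have strongly connected components of at most two birds. Then all blocks have at most three birds, so flocking holds almost surely for $\alpha\leq1$, whatever the depth. The case of single birds is that of \cite{DM}; under \eqref{eq:h}, its restriction on the velocities for $\alpha=1$ is therefore not needed.
\end{example}

\begin{example}[Complete and $2$-connected graphs]
Let $G=H$ consist of both orientations of the edges of a $2$-connected graph, for instance a complete graph, a cycle or a rectangular grid. The coefficients are not required to be symmetric. Then
$$
\alpha_c=\frac1{\lfloor k/2\rfloor}.
$$
Indeed, $\kappa(S)\leq|S|\max_e\gamma_e$ for every proper $S$. Lemma \ref{lem:basic}(d), applied to the splits that cut an arc of largest cost, gives $\alpha_c\geq1/\lfloor k/2\rfloor$.

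For the converse we use $st$-numberings \cite{LEC}: given an edge $\{i,j\}$ of a $2$-connected graph, the vertices can be ordered with $i$ first and $j$ last, so that every other vertex has an earlier and a later neighbour. The first $\lfloor k/2\rfloor$ vertices form a split that cuts the edge and has connected sides. For $\gamma\equiv1$ its resilience is $\lfloor k/2\rfloor$.
\end{example}

\begin{example}[Hierarchies with feedback]
Let $G$ be a tree in which each bird $i\neq r$ has one leader $\pi(i)$, and let $d$ be the number of birds led by $r$. Let $H$ contain all arcs. Then $\alpha_c$ is the positive root $\alpha_*$ of
$$
d\alpha^2+(k-2)\alpha=1.
$$
This gives $(\sqrt5-1)/2$ for a chain of three birds, $\sqrt2-1$ for a chain of four, and $1/(k-1)$ for a star.

To see it, write $\gamma_i$ for the cost of $(i,\pi(i))$ and normalize by homogeneity so that $\sum\gamma_i=1$. By Lemma \ref{lem:basic}(d), $B(S)=\sum_{i\in S}\gamma_i$ when $r\notin S$. Hence $\Phi_i=1$ if $\pi(i)=r$, and $\Phi_i=1-\min\{\gamma_i,\gamma_{\pi(i)}\}$ otherwise. With $a=\alpha/(1+\alpha)$, the equation for $\alpha_*$ reads $d\alpha+(k-1-d)a=1$.

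For $\alpha=\alpha_*$, take $\gamma_i=\alpha$ if $\pi(i)=r$ and $\gamma_i=a$ otherwise. Then $\gamma=\alpha\Phi(\gamma)$, so $\alpha_c\leq\alpha_*$.

Suppose now that $\gamma\leq\alpha\Phi(\gamma)$ with $\alpha<\alpha_*$, and put $u_i=(a-\gamma_i)^+$. Then $\gamma_i\leq\alpha-u_i$ if $\pi(i)=r$, and $\gamma_i\leq a-u_i+\alpha u_{\pi(i)}$ otherwise. A bird other than $r$ leads at most $k-2$ birds. Summing, we reach the contradiction
$$
1\leq d\alpha+(k-1-d)a-\big(1-(k-2)\alpha\big)\sum_i u_i<1.
$$
\end{example}

\section{Proofs}

\subsection{Flocking up to the critical exponent}

Fix an $\alpha$-admissible flock. Replacing $a_{ij}[t]$ by $\E(a_{ij}[t]\mid\FF_t)$ preserves \eqref{eq:model} and admissibility, so we assume that $a_{ij}[t]$ is $\FF_t$-measurable. For $e=(i,j)\in G$ define
$$
\gamma_e[t]=\log\Big(1+\|x_i[0]-x_j[0]\|+h\sum_{s<t}\|v_i[s]-v_j[s]\|\Big).
$$
These costs are nondecreasing in $t$, $\FF_{t-1}$-measurable, and at least $\log(1+\|x_i[t]-x_j[t]\|)$.

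For $t\geq1$ take $J_t$ uniform on $V$ and $U_{t,1},\dots,U_{t,k}$ uniform on $[0,1]$, all independent and independent of the flock. Let $w_t$ be the word formed, in increasing order of $i$, by the arcs $(i,J_t)$ with $U_{t,i}<hk\,a_{iJ_t}[t]$. Given $\FF_\infty$ these words are independent, and $f_{w_t}(i)=j$ has probability $ha_{ij}[t]$ for $j\neq i$. With $f_t=f_{w_1\cdots w_t}$, induction gives
\begin{equation}\label{eq:voter}
v_i[t]=\E\big(v_{f_t(i)}[0]\mid\FF_\infty\big).
\end{equation}
Let $\GG_t$ be generated by $\FF_t$ and the auxiliary variables up to time $t$, and put $c_0=(1-hk)^k>0$. Each bird abstains from copying with conditional probability at least $1-hk$. Therefore, for $e\in G$ and any word $w$,
\begin{align}
\Pb(w_{t+1}=e\mid\GG_t)&\geq c_0hp\exp(-\alpha\gamma_e[t]),\label{eq:P1}\\
\Pb(w_{t+1}=w\mid\GG_t)&\geq c_0\,\Pb(w\text{ is a prefix of }w_{t+1}\mid\GG_t).\label{eq:P2}
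\end{align}

\begin{lemma}\label{lem:occupation}
For each proper split $S$ there is a nondecreasing Lipschitz function $b_S$ of the costs, with $0\leq b_S(\gamma)\leq B_\gamma(S)$, such that for every split $S_0$ the process $S_t=f_t^{-1}(S_0)$ satisfies
$$
\E\sum_{t\colon S_t=S}\exp\big(-\alpha b_S(\gamma[t])\big)<\infty.
$$
\end{lemma}

\begin{proof}
\emph{Definition of $b_S$.} Put $W_0(T)=\infty$ if there is a route from $T$ to $S$, and $W_0(T)=0$ otherwise. Define
$$
A_n(T)=\min_{e\in G}\big(\gamma_e+W_n(Te)\big),\qquad
W_{n+1}(T)=\max_{\rho}\ \min_{T'\in\rho,\ T'\neq S}A_n(T'),
$$
where $\rho$ ranges over the routes from $T$ to $S$, with $\max\emptyset=0$ and $\min\emptyset=\infty$. Each of these functions of $\gamma$ is identically infinite, or else nondecreasing and Lipschitz. Moreover $W_n(S)=\infty$, and $W_n$ decreases to a solution $W$ of the same recursion.

The limit is reached at $N=2^k$. Suppose first that all costs are positive, and let $0=\omega_0<\omega_1<\cdots$ be the finite values of $W$. We claim that $W_n=W$ on $\{W\leq\omega_n\}$. This holds for $n=0$, since $W(T)=0$ only if there is no route from $T$ to $S$. If $W(T)=\omega_{n+1}$, each such route contains some $T'\neq S$ with $\gamma_e+W(T'e)\leq\omega_{n+1}$ for some $e$. Then $W(T'e)\leq\omega_n$, so $W(T'e)=W_n(T'e)$, and $W_{n+1}(T)\leq\omega_{n+1}$. Thus $W_N=W_{N+1}$ for positive costs, and by continuity for all costs.

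Set $b=b_S=A_N(S)$. For $T\neq S$ we have $W(T)\leq\gamma_e+W(Te)$ for all $e\in G$. Following a route along $G$ from $S$ to an improper split, after its last visit to $S$, shows that $b<\infty$. The function $\eta=(b-W)^+$ satisfies (W1) and (W2). If $W(T)>0$, then $W\geq W(T)$ along a maximizing route from $T$ to $S$. Lemma \ref{lem:basic}(c) gives $b\leq B(S)$.

\emph{Counting visits.} A suffix $[t]$ will mean evaluation at $\gamma[t]$. Say that step $t\geq1$ \emph{passes through} $T$ if $T=S_{t-1}w$ for some prefix $w$ of $w_t$. Divide the steps into \emph{rounds}, a round ending at each step $t$ with $S_t=S$. Let $I(T)$ be the set of steps that are the first in their round to pass through $T$, and put
$$
X_n(T)=\sum_{t\in I(T)}\exp(-\alpha W_n(T)[t]),\qquad
Y_n(T)=\sum_{t\in I(T)}\exp(-\alpha A_n(T)[t]).
$$
We show by induction that $\E X_n(T)<\infty$ for all $T$. Note that $X_n(S)=0$. Also $X_0(T)\leq1$, because a round that passes through a split with no route to $S$ never ends. Assume the assertion for $n$.

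Let $I$ be a random set of times such that $\{t\in I\}\in\GG_t$, $S_t=T$ for $t\in I$, and the steps $t+1$ with $t\in I$ lie in different rounds. We claim that
\begin{equation}\label{eq:count}
\E\sum_{t\in I}\exp(-\alpha A_n(T)[t])\leq\frac1{c_0hp}\sum_{e\in G}\big(1+\E X_n(Te)\big).
\end{equation}
Put $q_e[t]=\exp(-\alpha W_n(Te)[t])$, which is nonincreasing and at most one. By \eqref{eq:P1}, the left side is at most
$$
\frac1{c_0hp}\sum_{e\in G}\E\sum_{t\in I,\ w_{t+1}=e}q_e[t].
$$
If $t<t'$ are consecutive indices of the inner sum, the round of step $t+1$ contains some $s\in I(Te)$ with $s\leq t+1\leq t'$. So $q_e[t']\leq q_e[s]$, and different $t$ give different $s$. This proves \eqref{eq:count}.

Let $T\neq S$. Summing \eqref{eq:P2} over the words that take $S_{t-1}$ to $T$ and have no shorter prefix doing so, we get
$$
\Pb(t\in I(T),\ S_t=T\mid\GG_{t-1})\geq c_0\,\Pb(t\in I(T)\mid\GG_{t-1}).
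$$
As $\gamma[t]$ is $\GG_{t-1}$-measurable, \eqref{eq:count} with $I=\{t\in I(T)\colon S_t=T\}$ gives $\E Y_n(T)<\infty$.

Now let $t<t'$ be consecutive elements of $I(T)$. The round of $t$ ends before $t'$, so it contains a route from $T$ to $S$. Some $T'\neq S$ on this route has $A_n(T')[t']\leq W_{n+1}(T)[t']$. The same round contains a step $s\in I(T')$, and $A_n(T')[s]\leq A_n(T')[t']$. Hence
$$
X_{n+1}(T)\leq1+\sum_{T'\neq S}Y_n(T'),
$$
which completes the induction. The lemma follows from \eqref{eq:count} with $n=N$, $T=S$ and $I=\{t\colon S_t=S\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}: Case $\alpha\leq\alpha_c$]
For $e=(i,j)\in G$ let $\varphi_e=\max\{b_S\colon S\text{ cuts }e\}\leq\Phi_e$. By \eqref{eq:voter},
$$
\|v_i[t]-v_j[t]\|\leq\max_{l,m}\|v_l[0]-v_m[0]\|\sum_{l\in V}\Pb\big(f_t^{-1}(\{l\})\text{ cuts }e\mid\FF_\infty\big).
$$
Lemma \ref{lem:occupation} then shows that, almost surely, the tails
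$$
\epsilon_e[s]=h\sum_{t\geq s}\|v_i[t]-v_j[t]\|\exp\big(-\alpha\varphi_e(\gamma[t])\big)
$$
tend to zero for all $e\in G$. Fix such an outcome. By monotonicity, for $t\geq s$,
$$
\exp(\gamma_e[t])\leq\exp(\gamma_e[s])+\epsilon_e[s]\exp\big(\alpha\varphi_e(\gamma[t])\big).
$$
Let $G_\infty$ be the set of arcs with $\gamma_e[t]\to\infty$. For these arcs the last inequality implies that $\gamma_e[t]-\alpha\varphi_e(\gamma[t])\to-\infty$.

Let $\gamma'[t]$ equal $\gamma[t]$ on $G_\infty$ and zero elsewhere. Since $\gamma[t]-\gamma'[t]$ is bounded and $\varphi_e$ is Lipschitz, for large $t$ we have $\gamma'_e[t]<\alpha\Phi_e(\gamma'[t])$ on $G_\infty$. If $G_\infty$ were nonempty, $\gamma'[t]$ would be $\alpha$-supercritical, contrary to $\alpha\leq\alpha_c$. So $\sum_t\|v_i[t]-v_j[t]\|<\infty$ for all arcs of $G$. As $G$ has a root, the same holds for all pairs, and this gives flocking.
\end{proof}

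\subsection{Two combinatorial lemmas}

The first lemma removes the arcs of zero cost.

\begin{lemma}\label{lem:block}
If $\alpha>\alpha_c$, some block has an $\alpha$-supercritical vector with all entries positive.
\end{lemma}

\begin{proof}
Take an $\alpha$-supercritical $\gamma$ with maximal support. If $\alpha>1$, take $\gamma\equiv1$, as Lemma \ref{lem:basic}(a) allows. No split of positive resilience cuts an arc of zero cost, for otherwise that cost could be made slightly positive. Let $Z$ be the set of endpoints of the arcs of zero cost.

Suppose that $e=(i,j)\in G$ has $i\in Z$ and $\gamma_e>0$. Then $\alpha\leq1$, so some $S$ cutting $e$ has $B(S)>\gamma_e$. By Lemma \ref{lem:basic}(b), $B(Se)>0$. But $S$ and $Se$ differ exactly at $i$, so one of them cuts an arc of zero cost, a contradiction.

Thus the arcs of zero cost are exactly the arcs of $G$ with tail in $Z$, and none of them leaves $Z$. If $Z\neq\emptyset$, each of its birds has a path of zero cost to $r$. Hence a split of positive resilience has all of $Z$ on one side.

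Let $K$ be a strongly connected component of the graph induced by $H$ on $V\setminus Z$ from which no arc leads to another such component. If $Z=\emptyset$ and $K$ is a single bird, this bird is $r$ and looks at nobody; in that case redefine $Z=\{r\}$ and choose $K$ again. We obtain a block on which all costs are positive.

Let $e$ be a guaranteed arc of this block. Take $S$ cutting $e$, with $S\cap Z=\emptyset$, and a well $\eta$ around $S$ of depth $b>\gamma_e/\alpha$. The splits with $\eta<b$ form a connected set and have positive resilience. A single move cannot change the side of all of $Z$, because either $|Z|\neq1$ or its only bird looks at nobody. So these splits are all disjoint from $Z$. Put
$$
\eta'(T')=\min\{\eta(T)\colon T\cap K=T',\ T\cap Z=\emptyset\}\qquad(T'\subset K),
$$
and $\eta'=b$ on the splits that contain $0$. On splits disjoint from $Z$, intersection with $K$ commutes with the moves whose tail is in $K$, and is unaffected by the others. So $\eta'$ is a well of depth $b$ around $S\cap K$ in the block, and $S\cap K$ cuts $e$.
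\end{proof}

Until the end of the next subsection we work in a block, and $V,G,H$ denote its birds and arcs. Every bird of $K$ has a path in $H$ to every bird. Hence \emph{a nonempty set of birds that does not contain $K$ is looked at by some bird outside it}, and can be enlarged by one move.

A \emph{class} is a nonempty connected set of proper splits that contains every proper split reachable from it. Classes exist by finiteness. The second lemma shows that all the splits we need can be found in a single class.

\begin{lemma}\label{lem:class}
Let $\CC$ be a class of a block.
\begin{enumerate}
\item[\rm(a)] Every pair of distinct birds is cut by a member of $\CC$.
\item[\rm(b)] For each $T\in\CC$ there is a word $z$ with $Tz=T$ such that $f_z$ takes exactly two values.
\item[\rm(c)] For positive costs, $\Phi_e=\max\{B(T)\colon T\in\CC\text{ cuts }e\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
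(a) If both birds are on one side of $T\in\CC$, enlarge the other side until it takes one of them. This is possible because at least one is in $K$.

(b) Among the words with $Tw$ proper, choose one for which $f_w$ has the fewest values. There are values on both sides of $T$. Suppose that there are at least three, say $i,j$ on one side and $l$ on the other. Append moves that enlarge the fibre of $l$, and stop when some fibre disappears. This happens, since the fibre of $i$ or that of $j$ lies in $K$. The value $l$ and one of $i,j$ remain, so the split is still proper, contradicting minimality. Finally, append a route from $Tw$ back to $T$.

(c) Let $S$ cut $e=(i,j)$, and let $\eta$ be a well of depth $b=B(S)$ around it. The \emph{height} of a word is the maximum of $\eta$ along its route from $S$. Let $M_c$ be the set of words $w$ of height at most $c$ with $Sw=S$. It is closed under concatenation.

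Call a map $f\colon V\to V$ \emph{$c$-recurrent} if for each $w\in M_c$ there is $w'\in M_c$ with $f\circ f_{ww'}=f$. By finiteness, any map becomes $c$-recurrent after composition on the right with a suitable $f_w$, $w\in M_c$, and it remains so under further such compositions. Do this successively for the values $c<b$ of $\eta$, in decreasing order. As the sets $M_c$ are nested, we obtain a word $u$ with $Su=S$ such that $f_u$ is $c$-recurrent for all these values.

Since $S=f_u^{-1}(S)$ cuts $e$, we have $f_u(i)\neq f_u(j)$. By (a), some $T_0\in\CC$ cuts this pair. Then $T=T_0u$ cuts $e$ and belongs to $\CC$. Let $\eta'(T')$ be the least height of a word $w$ with $Tw=T'$, or $b$ if there is none. This function satisfies (W1) at $T$, and (W2). A word of height $c<b$ can be extended to a word of $M_c$, and then to a word $\bar w\in M_c$ with $f_u\circ f_{\bar w}=f_u$. So $T\bar w=T$, and $\eta'\leq c$ along this closed route. This proves (W3), and $B(T)\geq B(S)$.
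\end{proof}

\subsection{Failure of flocking above the critical exponent}

We let the block move on a straight line, with velocities in $[0,1]$. At each step some arcs of $G$ \emph{fire} at random, and in addition we may \emph{use} one arc of $H$. These arcs have coefficient one and the others zero.

Given an integer $L$, to \emph{perform} a word $w$ is to use each of its arcs in turn for $L$ steps. If nothing fires, this replaces each $v_i$ by $v_{f_w(i)}$, with an error of at most $(1-h)^L$ per letter. Given two levels $y_0<y_1$, bird $i$ \emph{follows} a split $T$ if, up to an error that we keep track of, $v_i=y_1$ when $i\in T$ and $v_i=y_0$ when $i\notin T$. The flock follows $T$ if every bird does.

A firing may interrupt a move that is only half done. The next lemma shows that this does not reduce the resilience.

\begin{lemma}\label{lem:repair}
Let $\eta$ be a well of depth $b$ around $S$, and put $M=2k+2^k$. Suppose that the flock follows $S$ and that some arc fires. Let $c$ denote the total cost of the firings from that step up to the present. There is a \emph{repair}, that is, a rule for using arcs that depends only on past firings, such that as long as $c<b$:
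\begin{enumerate}
\item[\rm(a)] the repair ends, with the flock following $S$, at the latest when $ML$ consecutive steps pass without firings;
\item[\rm(b)] meanwhile, each bird that is on the same side in all the splits of $\{\eta\leq c\}$ follows $S$;
\item[\rm(c)] the error grows by at most $2k(1-h)^L$ per step.
\end{enumerate}
\end{lemma}

\begin{proof}
The repair has stages. A stage starts with the flock following a split $T$ with $\eta(T)\leq c'$, where $c'$ is the cost of the firings of earlier stages. During the stage we maintain a set $Q$ of birds whose velocities are unreliable.

In the first stage $T=S$ and initially $Q=\emptyset$. In later stages $T\neq S$; we let $e_0=(i_0,j_0)$ be the first move of a shortest route from $T$ to $S$ in $\{\eta\leq\eta(T)\}$, and start with $Q=\{i_0\}$. References to $e_0$ and $i_0$ are to be omitted in the first stage.

Suppose that $(l,m)$ fires with $l\notin Q$, and that $m\in Q$ or $T$ cuts $(l,m)$, where $Q$ is taken before the step. Then we add $l$ to $Q$ and call $(l,m)$ its \emph{pointer}, choosing one arc if several qualify. We shall use only arcs with tail in $Q$. So a bird that stays outside $Q$ averages only with birds outside $Q$ on its own side, and still follows $T$.

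The pointers cost at most $c-c'$ in total. A pointer not cut by $T$ leads to a bird that entered $Q$ strictly earlier. Hence, following pointers from any bird of $Q$, we reach $i_0$ or cross a pointer cut by $T$. In particular, each cycle of pointers meets both sides of $T$. Call a split \emph{compatible} if it agrees with $T$ outside $Q$ and cuts no pointer. We need three facts.

(i) \emph{A compatible split $T'$ has $\eta(T')\leq c$.} Start from whichever of $T$ and $Te_0$ agrees with $T'$ at $i_0$. In each cycle, delete the pointer of a bird at which $T$ and $T'$ agree. The remaining pointers form a forest whose roots are on the correct side. Applying them once each, from the roots outward, produces $T'$. Now use (W2).

(ii) \emph{Each $l\in Q$ is on different sides in two splits of $\{\eta\leq c\}$.} For $l=i_0$ take $T$ and $Te_0$. Otherwise follow pointers from $l$ until first reaching $i_0$ or the other side of $T$. In one of $T$ and $Te_0$ the bird reached is opposite to $l$. Applying these pointers in reverse order changes the side of $l$.

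(iii) \emph{Each bird of $Q$ has a path in $H$ to $V\setminus Q$.} Otherwise $Q$ contains a nonempty set $P$ that no arc of $H$ leaves. Birds outside $Q$ have no pointer. So a component of the graph of pointers contains at most one of them, which is then reached by pointers from the whole component. The components that meet $P$ therefore lie in $Q$, and there are compatible splits $T'\supset P$ and $T''\subset V\setminus P$. No route leads from $T'$ to $T''$, which contradicts (i) and (W3).

We now define the word to be performed. If there are no pointers, it is $e_0$, or the empty word in the first stage. Otherwise it has two parts. The first applies, from the roots outward, a forest of arcs of $H$ that joins $Q$ to $V\setminus Q$, as given by (iii). The second applies the pointers from the roots outward, one having been deleted in each cycle. The word has at most $2k$ letters. After every firing we update it and start performing it afresh.

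When the word is completed without firings, the flock follows a compatible split, whatever the velocities in $Q$ were, and the error has grown by at most $2k(1-h)^L$. The stage then ends. If this split is $S$ the repair ends; if not, (i) allows the next stage to begin.

A stage without firings replaces $T$ by $Te_0$. This decreases $\eta$, or keeps $\eta$ and shortens the route to $S$. So there are fewer than $2^k$ such stages in a row, which gives (a). Part (b) follows from (ii), as $S$ and $T$ both lie in $\{\eta\leq c\}$. The error grows only at the end of a stage, which gives (c).
\end{proof}

\begin{lemma}\label{lem:construction}
If some block has a positive $\alpha$-supercritical vector $\gamma$, then the conclusion of part {\rm2)} of Theorem \ref{thm} holds for this $\alpha$.
\end{lemma}

\begin{proof}
It suffices to construct the flock in the block. In the full network, the birds outside $K$ get coefficient one on their guaranteed arcs and zero on the others. The birds of $Z$ all start with the position and velocity of $0$, and so move as $0$ does.

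\emph{Parameters.} Fix a class $\CC$, a member $T_*$, a word $z$ for $T_*$ as in Lemma \ref{lem:class}(b), and a closed route from $T_*$ through all of $\CC$. For each $S\in\CC$ fix a well of depth $B(S)$. Put $g=\min_e\gamma_e$, so that $B(S)\geq g$. Choose $0<\beta<\alpha'<\alpha$ and $\delta>0$ with
$$
\gamma_e<\beta\Phi_e\quad(e\in G),\qquad3\delta<(\alpha'-\beta)g,
$$
and choose \emph{distinct} numbers $\lambda_S\in(\beta B(S),\beta B(S)+\delta)$ for $S\in\CC$. For $e\in G$, let $T_e$ be the member of $\CC$ cutting $e$ with the largest $\lambda_S$, and call this number $\lambda(e)$. By Lemma \ref{lem:class}(c),
\begin{equation}\label{eq:lambda}
\lambda(e)>\beta\Phi_e>\gamma_e.
\end{equation}
For a large integer $n_0$, the initial state is
$$
v_l[0]=\one_{T_*}(l),\qquad x_l[0]=h\sum_{S\in\CC}2^{n_0\lambda_S}\one_S(l).
$$

\emph{The plan.} Time is divided into epochs $n=n_0,n_0+1,\dots$ of deterministic lengths. In epoch $n$ put $R=2^n$ and $L=n^2$. At each step, each $e\in G$ fires independently with probability $R^{-\alpha\gamma_e}$. We perform $z$, and then the closed route, pausing for $\lceil R^{\lambda_S}\rceil$ steps on the first arrival at each $S\in\CC$. During a pause, a firing starts a repair unless one is already in progress.

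We abandon the plan if an arc fires outside the pauses, or if a repair reaches cost $B(S)$ or is unfinished at the end of its pause. We also abandon it if, before a step of epoch $n$, some $e=(i,j)\in G$ has $|x_i-x_j|<R^{\gamma_e}$. From then on the coefficients are one on $G$ and zero elsewhere. In all cases \eqref{eq:key} holds with $p=1$ conditionally on the past firings, and hence conditionally on $\FF_t$. So the flock is admissible.

\emph{Good epochs.} Let $m=\lceil\max_SB(S)/g\rceil$ and $\Lambda=(m+1)(ML+1)$. For a step $t$ of a pause, let $c[t]$ be the total cost of the firings of that pause in the steps $t-\Lambda+1,\dots,t$. Call the epoch \emph{good} if nothing fires outside the pauses or in the last $\Lambda$ steps of a pause, and if the pause at each $S$ satisfies
\begin{equation}\label{eq:good}
\sum_tR^{\alpha'c[t]}\leq R^{\lambda_S+\delta}.
\end{equation}
For large $n$,
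$$
\E R^{\alpha'c[t]}\leq\prod_{e\in G}\big(1+R^{-(\alpha-\alpha')\gamma_e}\big)^\Lambda\leq2.
$$
By Markov's inequality, epoch $n$ fails to be good with probability $O(n^2R^{-\alpha g}+R^{-\delta})$. For large $n_0$, all epochs are therefore good with probability at least $1-\varepsilon$. We work on this event. The estimates below hold up to any time at which the plan would be abandoned, and show that there is no such time.

\emph{Repairs succeed.} Since $\lambda_S+\delta<\alpha'B(S)$, \eqref{eq:good} gives $c[t]<B(S)$ throughout the pause at $S$. In the first $\Lambda$ steps of a repair its cost is at most $c[t]$. These steps contain at most $m$ firings, and so contain $ML$ consecutive steps without any. By Lemma \ref{lem:repair}, each repair ends within $\Lambda$ steps, inside its pause, and its cost is always at most $c[t]$.

\emph{Velocities.} The map $f_z$ sends $T_*$ to one bird of $T_*$, and its complement to one bird of the complement. As the levels $y_1,y_0$ of an epoch we take the velocities of these two birds at its start. Performing $z$ then erases the errors of earlier epochs. After $z$, the error in epoch $n$ is at most $\xi_n=R^C(1-h)^{n^2}$, for a constant $C$. From epoch $n$ to the next, each level moves by at most $\xi_n$. For large $n_0$ we thus always have $y_1-y_0\geq3/4$. The diameter of the velocities, being nonincreasing, stays at least $1/2$.

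\emph{Distances.} Fix $e=(i,j)\in G$ and a pause at $S$, with well $\eta$. Call a time $t$ \emph{bad} if a repair is in progress, of current cost $c$, and $i$ or $j$ changes side within $\{\eta\leq c\}$. This set is connected, so it then contains two splits that differ exactly at $i$ or exactly at $j$. One of them cuts $e$, and Lemma \ref{lem:basic}(b) gives $\Phi_e\geq B(S)-c$. As also $c[t]\geq c\geq g$, at a bad time
$$
\alpha'c[t]\geq\beta\big(B(S)-\Phi_e\big)+(\alpha'-\beta)g.
$$
By \eqref{eq:good} and \eqref{eq:lambda}, the pause has at most $R^{\lambda(e)-\delta}$ bad times. At its other times, by Lemma \ref{lem:repair}(b),
$$
\big|v_i-v_j-(y_1-y_0)(\one_S(i)-\one_S(j))\big|\leq2\xi_n.
$$

Put $d_e=(\one_{T_e}(i)-\one_{T_e}(j))(x_i-x_j)$. In the pause at $T_e$, the times that are not bad increase $d_e$ by at least $(3/4-o(1))hR^{\lambda(e)}$. The other contributions of the epoch come from bad times, from pauses at other splits cutting $e$ (which have $\lambda_S<\lambda(e)$), from errors, and from $O(n^2)$ steps outside the pauses. Their absolute values add up to $o(R^{\lambda(e)})$, with deterministic bounds.

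Initially $d_e=(1+o(1))h2^{n_0\lambda(e)}$. For large $n_0$, induction on the epochs shows that $d_e\geq(h/2)(R/2)^{\lambda(e)}$ at the start of each epoch. Throughout the epoch, by \eqref{eq:lambda},
$$
d_e\geq\frac h4(R/2)^{\lambda(e)}\geq R^{\gamma_e}.
$$
So the plan is never abandoned, and the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}: Case $\alpha>\alpha_c$]
Combine Lemmas \ref{lem:block} and \ref{lem:construction}.
\end{proof}

\subsection{Proofs of the corollaries}

By Lemmas \ref{lem:block} and \ref{lem:construction} and part 1) of Theorem \ref{thm}, $\alpha>\alpha_c$ if and only if some block has a positive $\alpha$-supercritical vector.

\begin{proof}[Proof of Corollary \ref{cor:1}]
A block has at most $s+1$ birds. In it, Lemma \ref{lem:basic}(a) gives $\Phi_e\leq s\gamma_e$ for an arc of largest cost, so $\alpha_c\geq1/s$. Taking $\gamma\equiv1$ gives $\alpha_c\leq1$.

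Condition (W3) depends only on the ordering of $b$ and the finitely many values of $\eta$. So the existence of an $\alpha$-supercritical vector is a first order statement about the real number $\alpha$, with integer coefficients. By the Tarski-Seidenberg theorem \cite{BPR}, it is equivalent to a computable Boolean combination of polynomial inequalities in $\alpha$ with integer coefficients. The set it defines is $(\alpha_c,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2}]
We first show that in each listed block, for any positive costs, some arc has $\Phi_e\leq\gamma_e$.

In a line $i_1,\dots,i_m$ the proper initial segments form a class. Its only member that cuts $e=(i_1,i_2)$ is $\{i_1\}$, so Lemmas \ref{lem:class}(c) and \ref{lem:basic}(d) give $\Phi_e\leq\gamma_e$. Blocks of two birds are lines. With three birds and no $0$, every proper split has a side with one bird, so an arc of largest cost will do. With birds $0,1,2$, a split that cuts the pair $1,2$ has $\{1\}$ or $\{2\}$ as a side, so the more costly of $(1,2)$ and $(2,1)$ will do.

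Now take a block with $m\geq4$ birds, a class $\CC$, and $\gamma\equiv1$. Call a proper split \emph{thick} if neither side is a single bird of $K$. A thick $T\in\CC$ has $B(T)\geq2$: put $\eta=0$ at $T$, $\eta=1$ on the rest of $\CC$, and $\eta=2$ elsewhere. If every arc is cut by a thick member of $\CC$, it follows that $\alpha_c\leq1/2$. So suppose that no thick member cuts some pair $i,j$. We show that the block is a line.

By Lemma \ref{lem:class}(a), exchanging $i,j$ and passing to complements if necessary, $\{i\}\in\CC$ with $i\in K$. List the birds as $i_1=i,i_2,\dots,i_m$, with $0$ last if present, so that each bird of $K\setminus\{i\}$ looks at an earlier one. By strong connectivity, any partial list of birds of $K$ with this property can be completed. The splits $T_l=\{i_1,\dots,i_l\}$, $l<m$, belong to $\CC$. As $T_2$ is thick, $i_2=j$.

For $2\leq l<m$, take a shortest path from $\{i,j\}$ to the complement of $T_l$, and let $d$ be its length. Applying its arcs in reverse order removes $d$ birds from $T_l$, exactly one of them in $\{i,j\}$. The result is a member of $\CC$ that cuts $i,j$ and whose complement has at least two birds. It is not thick, so $l-d=1$. It follows that $i_l$ is at distance $l-2$ from $\{i,j\}$ for every $l\geq2$.

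In particular the list is unique. So no bird $i_l$ looks at $i_{l'}$ with $l'\leq l-2$, since it could then have been listed in place $l'+1$. The distances exclude the arcs $(i_l,i_{l'})$ with $l'\geq l+2$, except possibly $(i_1,i_3)$. That arc, followed by $(i_3,i_2)$, would take $T_2$ to $\{i_2,i_3\}$, which is thick and cuts $i,j$. Hence the block is a line.
\end{proof}

\section{Conclusions}

Condition \eqref{eq:key}, introduced in \cite{DM}, asks only that the Cucker-Smale interaction be present on average, given the past. For time steps $h<1/k$ we have determined, on every rooted network, exactly when this is enough for flocking. When only the guaranteed arcs are permitted, the classical exponent survives precisely in networks whose blocks are lines or have at most three birds. In all other such networks, including the complete graph on four or more birds, it drops to $1/2$ or less.

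The first part of Theorem \ref{thm} applies to every admissible rule, and so to deterministic coefficients, to independent failures, and to links whose probability depends on the distance. The second part uses coefficients that depend on the history of the flock and can be much larger than the lower bound. It shows that no better exponent follows from admissibility alone. It does not determine the threshold of a particular rule, which can be higher, as happens for symmetric independent failures on the complete graph \cite{CDMS}.

\begin{thebibliography}{99}

\bibitem{AYSS} T. C. Aysal, M. E. Yildiz, A. D. Sarwate and A. Scaglione, Broadcast gossip algorithms for consensus, \emph{IEEE Trans. Signal Process.} 57 (2009), 2748--2761.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{CDMS} E. Canale, F. Dalmao, E. Mordecki and M. O. Souza, Robustness of Cucker-Smale flocking model, arXiv:1405.0317.

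\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.

\bibitem{Cotil} A. Cotil, Flocking of the Cucker-Smale and Motsch-Tadmor models on general weighted digraphs via a probabilistic method, arXiv:2202.04899.

\bibitem{CD} F. Cucker and J.-G. Dong, On the critical exponent for flocks under hierarchical leadership, \emph{Math. Models Methods Appl. Sci.} 19 (2009), 1391--1404.

\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.

\bibitem{DM} F. Dalmao and E. Mordecki, Cucker-Smale flocking under hierarchical leadership and random interactions, \emph{SIAM J. Appl. Math.} 71 (2011), 1307--1316; arXiv:0912.4535.

\bibitem{DM2} F. Dalmao and E. Mordecki, Hierarchical Cucker-Smale model subject to random failure, \emph{IEEE Trans. Automat. Control} 57 (2012), 1789--1793.

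\bibitem{DHJK} J.-G. Dong, S.-Y. Ha, J. Jung and D. Kim, On the stochastic flocking of the Cucker-Smale flock with randomly switching topologies, arXiv:1911.07390.

\bibitem{DQ} J.-G. Dong and L. Qiu, Flocking of the Cucker-Smale model on general digraphs, \emph{IEEE Trans. Automat. Control} 62 (2017), 5234--5239.

\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{HL} R. Holley and T. M. Liggett, Ergodic theorems for weakly interacting infinite systems and the voter model, \emph{Ann. Probab.} 3 (1975), 643--663.

\bibitem{LN} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron-Frobenius Theory}, Cambridge University Press, 2012.

\bibitem{LEC} A. Lempel, S. Even and I. Cederbaum, An algorithm for planarity testing of graphs, in \emph{Theory of Graphs (Rome, 1966)}, Gordon and Breach, 1967, 215--232.

\bibitem{LLC} B. Liu, W. Lu and T. Chen, Consensus in networks of multiagents with switching topologies modeled as adapted stochastic processes, \emph{SIAM J. Control Optim.} 49 (2011), 227--253.

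\bibitem{NWZ} D. Neider, A. Weinert and M. Zimmermann, Synthesizing optimally resilient controllers, \emph{Acta Inform.} 57 (2020), 195--221.

\bibitem{Shen} J. Shen, Cucker-Smale flocking under hierarchical leadership, \emph{SIAM J. Appl. Math.} 68 (2007), 694--719.

\end{thebibliography}
\end{document}
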